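\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fs}{f^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\HS}{\mathrm{HS}}

\title{A Short Proof of the Error Formula Behind\\
Heteroskedastic Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heteroskedastic adaptive regularization sets the strength of a derivative
penalty from the local density and label uncertainty of the data. It rests on a
theorem of Cao et al.\ that gives the asymptotic mean squared error of penalized
logistic regression in one dimension. The existing argument combines a
functional Bahadur representation with the asymptotics of a Green's function. We
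give a short, self-contained proof that needs neither result. The variance comes
from one exact derivative, the bias from the density of $H^1$ in $L^2$, and the
linearization from one contraction. The printed statement needs corrections to
its signs, its normalization and its treatment of the boundary. We prove the
corrected formula, both in probability and in expectation, and we find the exact
leading error in the cases where the boundary makes the formula fail.
\end{abstract}

\section{Introduction}

Training sets often contain regions with few examples and regions with uncertain
labels, and no single regularization strength suits all of them.
\citet{cao2021} let the strength depend on the input. They derive their rule
from one theorem, which expresses the asymptotic error of a one-dimensional
penalized classifier as a bias integral plus a variance integral. This paper is
about the proof of that theorem.

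The only earlier argument we know is the original one, which invokes two
substantial results. The first is the functional Bahadur representation of
\citet{shang2013}. It requires a uniformly bounded eigenbasis with prescribed
eigenvalue growth, a preliminary convergence rate and an empirical process
inequality. The second is the expansion of \citet{wang2013}, obtained from the
asymptotic Green's function of a two-point boundary value problem. Even with
these results, work remains. The expansion concerns a fixed interior point, and
the remainder $o_P(n^{-1/3})$ quoted by Cao et al.\ is too coarse for an error
of size $n^{-2/5}$.

We work throughout in the inner product given by the expected Hessian of the
objective. Once its coefficients are frozen at a point, the integrand pairing a
two-sided exponential with any test function is an exact derivative. This
identifies the reproducing kernel well enough to read off the variance. The bias
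solves a minimization problem whose value tends to zero. The empirical Hessian
is close to the identity by Chebyshev's inequality, so a gradient step is a
contraction, which yields existence, rate and linearization together. No
eigenfunctions, asymptotic theory of differential equations or entropy bounds
are needed. Beyond textbook facts we quote only Hoeffding's inequality in
Hilbert space, and only to take expectations at the end.

The theorem is not true exactly as printed, and Section~\ref{sec:theorem} lists
the repairs. Our contributions are: (i) a short proof of the corrected theorem,
and of its version for general convex losses, under weaker smoothness
assumptions; (ii) convergence of the expected error for the logistic loss, in
addition to convergence in probability; (iii) the exact leading error when
boundary effects dominate, so that every target function admitted by the
original statement is covered.

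\section{The Error of Adaptive Regularization}

\subsection{Background}

\textbf{Penalized estimation.} Let $(X_i,Y_i)_{i\le n}$ be independent copies of
$(X,Y)$, where $X$ has density $q$ on $[0,1]$. Write $P_n$ for the sample
average. Let $H=H^1[0,1]$ be the space of absolutely continuous functions with
derivative in $L^2$, and let $W_2^2=\{f\in H: f'\in H\}$. Given a loss $\ell$ and
a weight $\rho>0$, the estimator $\hat f$ is a measurably chosen minimizer over
$H$ of
\begin{equation}\label{eq:obj}
L(f)=P_n\,\ell(f(X),Y)+\lambda\int_0^1\rho\,(f')^2,
\qquad \lambda=C_0n^{-2/5},\quad C_0>0 .
\end{equation}
We set $\hat f=0$ if there is no minimizer. Some such convention is needed,
because the logistic objective has no minimizer when all labels agree.

\textbf{Error and scale.} For a target $\fs$ and a closed interval
$J\subseteq[0,1]$, put
\[
\ISE_J=\int_J(\hat f-\fs)^2,\qquad \mathrm{MSE}(\hat f)=\E\,\ISE_{[0,1]} .
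\]
The penalty smooths at the scale $h=\sqrt{2\lambda}$. Since
$nh^5=(2C_0)^{5/2}$ is constant, the usual squared bias $h^4$ and variance
$1/(nh)$ are both of order $n^{-4/5}$.

\subsection{Classification in One Dimension}\label{sec:theorem}

Let $Y\in\{-1,1\}$ and $\Pr[Y=1\mid X=x]=p(x)=1/(1+e^{-\fs(x)})$. The loss is
$\ell(a,y)=\log(1+e^{-ya})$, and the Fisher information is $I=p(1-p)$. Define
\[
w=qI,\qquad r=1/w,\qquad \psi=\rho\,(\fs)',\qquad
L_0=\int_{-\infty}^{\infty}\tfrac14e^{-2|t|}\,dt=\tfrac14 .
\]
We use the following regularity condition.
\begin{itemize}
\item[(R)] $\fs\in H$, and $q$ and $I$ are continuous and positive on $[0,1]$.
There is a partition $0=a_0<\dots<a_k=1$ such that, on each piece
$(a_j,a_{j+1})$, the function $\psi$ belongs to $H^1$ and $\rho$ extends to a
positive continuous function on the closure.
\end{itemize}
Cao et al.\ assume $\fs,q,I\in W_2^2$. They leave implicit the positivity of $q$
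and the regularity of $\rho$, which are needed to write their formula.
Condition (R) then holds for smooth positive weights, and also for the piecewise
constant weights of their algorithm.

Extend $\psi$ by zero outside $[0,1]$, let $\psi'$ be its piecewise derivative,
and record its jumps:
\[
\Delta(x)=\psi(x+)-\psi(x-),\qquad
D=\{x:\Delta(x)\ne0\}\subseteq\{a_0,\dots,a_k\}.
\]
For $x\in[0,1]$, let $s_\pm$ and $m_\pm$ be the one-sided limits at $x$ of
$s=\sqrt{\rho/w}$ and $m=\sqrt{\rho w}$. They are taken to be zero on a side
that lies outside $[0,1]$. Put
\[
\kappa(x)=\frac{s_-+s_+}{2(m_-+m_+)^2}.
\]

\begin{theorem}\label{thm:main}
In the logistic model, assume \textup{(R)}. For every closed interval
$J\subseteq[0,1]$ disjoint from $D$,
\begin{equation}\label{eq:main}
n^{4/5}\,\ISE_J\longrightarrow
\int_J\Big\{4C_0^2\,r^2\big[(\rho\,(\fs)')'\big]^2
+\frac{L_0}{\sqrt{2C_0}}\,r^{1/2}\rho^{-1/2}\Big\}.
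\end{equation}
In particular, this holds for $J=[0,1]$ when $D$ is empty. In all cases,
\begin{equation}\label{eq:layer}
n^{3/5}\,\ISE_{[0,1]}\longrightarrow
(2C_0)^{3/2}\sum_{x\in D}\Delta(x)^2\kappa(x).
\end{equation}
Both limits hold in $L^1$, and hence in probability and in expectation.
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Formula \eqref{eq:main} is
Theorem~1 of \citet{cao2021} after three corrections.

\textbf{Signs.} The printed loss and the printed $r$ each carry a stray minus
sign. With them, the loss would be concave and $r^{1/2}$ imaginary.

\textbf{Normalization.} The printed formula is
$C_n\int_0^1\{\lambda^2r^2(\psi')^2+L_0r^{1/2}\rho^{-1/2}\}$, where $C_n$
depends only on $n$. It omits a factor of order $1/(n\sqrt\lambda)$ from the
second term; compare equation (13) of \citet{wang2013}. Formula \eqref{eq:main}
has exactly the printed form if we take $C_n=1/(n\sqrt{2\lambda})$ and replace
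$\lambda^2$ in the integrand by the constant $(2C_0)^{5/2}$.

\textbf{Boundary.} For continuous $\rho$ and $\fs\in W_2^2$, the set $D$ is
empty exactly when $(\fs)'(0)=(\fs)'(1)=0$. By \eqref{eq:layer}, the emptiness
of $D$ is necessary as well as sufficient for the formula to hold on all of
$[0,1]$. For example, take $q=\rho=1$. The targets $\fs(t)=0$ and $\fs(t)=t$
both satisfy the printed hypotheses, and for both the printed integral (with the
sign of $r$ corrected) is a positive constant. Their mean squared errors have
orders $n^{-4/5}$ and $n^{-3/5}$, so no choice of $C_n$ fits both.

\subsection{Consequences for Piecewise Constant Weights}

Suppose that $\fs\in W_2^2$ and that $\rho$ equals a constant $\rho_j$ on the
$j$th piece. On a closed interval $J$ inside that piece, the limit
\eqref{eq:main} is minimized by
\[
\rho_j\propto\Big(\int_Jr^{1/2}\Big/\int_Jr^2[(\fs)'']^2\Big)^{2/5},
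\]
provided the denominator is nonzero. The constant of proportionality is the same
for all pieces. This is the rule of Cao et al., which therefore survives the
corrections as a rule for the error inside each group. However, a jump of $\rho$
at a point where $(\fs)'\neq0$ belongs to $D$. It adds an error of order
$n^{-3/5}$ near that point, which the rule does not take into account.

\section{Related Work}

\textbf{Equivalent kernels.} The comparison of a spline smoother with the kernel
of a locally constant problem goes back to \citet{silverman1984}.
\citet{abramovich1999} treat variable smoothing parameters by the WKB method.
The closest predecessor of \eqref{eq:main} is \citet{wang2013}, who obtain the
pointwise bias and variance for least squares with smooth coefficients and
penalties of any order. Lemma~\ref{lem:kernel} follows Silverman's idea. It is
short because the penalty has order one and we ask only for an approximation in
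the Hilbert norm.

\textbf{Linearization.} The bandwidth-dependent inner product, its reproducing
kernel and the linear term below are those of \citet{eggermont2006} and
\citet{shang2013}. \citet{kalogridis2026} uses such an inner product to obtain
rates for general convex losses. Linearizing a penalized likelihood by a fixed
point argument is the approach of \citet{cox1990}. Controlling an empirical
covariance in Hilbert--Schmidt norm is standard in kernel ridge regression
\citep{caponnetto2007}, and the martingale decomposition of an integrated
squared error is used by \citet{hall1984}. We borrow these ideas, but prove each
estimate directly.

\textbf{Boundary effects.} \citet{rice1983} showed that the boundary can
dominate the integrated bias of a smoothing spline. Formula \eqref{eq:layer} is
the same phenomenon in the present model. Remark~4 of \citet{wang2013} notes
that step weights lie outside their analysis.

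\section{Conclusion}

The error formula behind heteroskedastic adaptive regularization follows from
four elementary lemmas in one Hilbert space. The same lemmas show where it
applies: on intervals that avoid the jumps of $\rho(\fs)'$, where a nonzero
value at an endpoint of $[0,1]$ counts as a jump.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The argument applies to general convex losses, so we state it that way. Primes
on $\ell$ denote derivatives in its first argument. Put
\[
\epsilon=\ell'(\fs(X),Y),\qquad A=\ell''(\fs(X),Y),\qquad I(x)=\E[A\mid X=x].
\]

\begin{theorem}\label{thm:general}
Let $\ell(\cdot,y)$ be convex and three times continuously differentiable.
Assume \textup{(R)}, $\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]=I(X)$.
Assume also that, for some $\delta>0$, the envelope
\[
M=\max\Big\{A,\ \sup_{|a|\le\delta}|\ell'''(\fs(X)+a,Y)|\Big\}
\]
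has $\E[M^2\mid X]$ bounded by a constant. Then \eqref{eq:main}, for $J$
disjoint from $D$, and \eqref{eq:layer} hold in probability.
\end{theorem}

This is the corrected form of Theorem~2 of \citet{cao2021}. We drop their fourth
moment condition on $\epsilon$. The condition on $M$ is automatic for the
logistic and squared losses. It is not in their statement, but it is weaker than
Assumption~A.1(a) of \citet{shang2013}, on which their proof depends.
Appendix~\ref{app:envelope} shows that it cannot simply be omitted.

The plan is to compute the error of the linear term $S=-\nabla L(\fs)$, and then
to show that $\hat f-\fs$ is close to $S$.

\textbf{Notation.} The positive constants $C,c$ do not depend on $n$, and $n$ is
taken large. Write $(\cdot,\cdot)_J$ and $\|\cdot\|_J$ for the inner product and
norm of $L^2(J)$. Equip $H$ with
\[
\ip uv=\int_0^1\big(w\,uv+h^2\rho\,u'v'\big),\qquad \|u\|^2=\ip uu .
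\]
Gradients and Hessians refer to this inner product. Since $w$ and $\rho$ are
bounded above and away from zero, $\|u\|_J\le C\|u\|$ and
\begin{equation}\label{eq:sup}
\|u\|_\infty^2\le\int_0^1u^2+2\int_0^1|uu'|\le Ch^{-1}\|u\|^2 .
\end{equation}
So for each $x$ there is $K_x\in H$ with $\ip{K_x}v=v(x)$ for all $v\in H$, and
$\|K_x\|^2\le C/h$. Differentiating \eqref{eq:obj} gives $S=b+\xi$, where
\[
\ip bv=-h^2\int_0^1\psi v'\quad(v\in H),\qquad \xi=-P_n\,\epsilon K_X .
\]
The summands of $\xi$ are independent and centered, so
\begin{equation}\label{eq:xi}
\E\|\xi\|^2=n^{-1}\E\,\epsilon^2\|K_X\|^2\le C/(nh)\le Ch^4 .
\end{equation}
We will also use
$\E[\epsilon^2\varphi(X)]=\E[A\varphi(X)]=\int_0^1w\varphi$ for bounded
$\varphi$.

\begin{lemma}[Kernel]\label{lem:kernel}
Fix $x\in[0,1]$, and let $e_x(t)=\exp(-|t-x|/(hs_\pm))$, where $\pm$ is the sign
of $t-x$. Then
\[
\Big\|K_x-\frac{e_x}{h(m_-+m_+)}\Big\|=o(h^{-1/2}).
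\]
Consequently $h\|K_x\|_J^2$ tends to $\kappa(x)$ if $x$ is interior to $J$
relative to $[0,1]$, and to $0$ if $x\notin J$.
\end{lemma}

\begin{proof}
Write $e=e_x$ and suppose $x<1$. On $(x,1)$ we have $e'=-e/(hs_+)$. Also
$w(x)=m_+/s_+$ and $\rho(x+)=m_+s_+$. Hence, for every $v\in H$,
\[
w(x)\,ev+h^2\rho(x+)\,e'v'=-hm_+\,(ev)' .
\]
The integral of this over $(x,1)$ is $hm_+v(x)-hm_+e(1)v(1)$. By \eqref{eq:sup},
the last term is at most $\|v\|$ times an exponentially small factor.

Now restore the true coefficients, and let $\omega=|w-w(x)|+|\rho-\rho(x+)|$.
Since $h|e'|\le Ce$, the integral changes by at most
\[
C\int_x^1\omega e\,(|v|+h|v'|)\le C\|v\|\Big(\int_x^1\omega^2e^2\Big)^{1/2}
=o(h^{1/2})\|v\| .
\]
The last step uses the substitution $t=x+hz$ and dominated convergence. The
interval $(0,x)$ is treated symmetrically. Thus, uniformly in $v$,
\[
\ip ev=h(m_-+m_+)\ip{K_x}v+o(h^{1/2})\|v\|,
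\]
which is the first claim. The second follows because $h^{-1}\int_Je^2$ tends to
$(s_-+s_+)/2$ and to $0$ in the respective cases.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
We have $\|b\|\le Ch^{3/2}$ and
$h^{-3}\|b\|_{[0,1]}^2\to\sum_{x\in D}\Delta(x)^2\kappa(x)$. If
$J\cap D=\emptyset$, then $h^{-2}b\to r\psi'$ in $L^2(J)$.
\end{lemma}

\begin{proof}
Let $g=r\psi'$, and define $g_h\in H$ by $\ip{g_h}v=\int_0^1wgv$, so that
$\|g_h\|\le C$. Integration by parts on each piece gives
\begin{equation}\label{eq:b}
h^{-2}b=g_h+\sum_{x\in D}\Delta(x)K_x .
\end{equation}
The first two claims follow from $\|K_x\|^2\le C/h$ and Lemma~\ref{lem:kernel},
because $(e_x,e_y)_{[0,1]}$ is exponentially small for $x\neq y$.

For the third, note that $g_h$ minimizes
$\int_0^1\{w(v-g)^2+h^2\rho(v')^2\}$ over $v\in H$. The minimum tends to zero,
since $H$ is dense in $L^2$. Hence $g_h\to g$ in $L^2$, which finishes the proof
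if $D$ is empty. For $x\in D$, we use Caccioppoli's choice of test function.
With $\chi(t)=t-x$,
\[
0=\ip{K_x}{\chi^2K_x}=\|\chi K_x\|^2-h^2\int_0^1\rho K_x^2 .
\]
Thus $\|\chi K_x\|^2\le Ch$. As $|\chi|$ is bounded away from zero on $J$, we
get $\|K_x\|_J\to0$.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
If $J\cap D=\emptyset$, then
\[
\E\,\Big|\,\|S\|_J^2-\|b\|_J^2-\frac{L_0}{nh}\int_Jr^{1/2}\rho^{-1/2}\Big|
=o(h^4).
\]
\end{lemma}

\begin{proof}
Put $\zeta_i=-\epsilon_iK_{X_i}/n$ and $S_i=b+\sum_{j\le i}\zeta_j$. Then
\[
\|S\|_J^2=\|b\|_J^2+\sum_i\|\zeta_i\|_J^2+2\sum_i(\zeta_i,S_{i-1})_J .
\]
The first sum equals $(nh)^{-1}P_n[\epsilon^2\,h\|K_X\|_J^2]$. By
Lemma~\ref{lem:kernel}, the functions $x\mapsto h\|K_x\|_J^2$ converge boundedly
and almost everywhere to $\kappa\mathbf 1_J$. Dominated convergence and the law
of large numbers show that the sample average tends in $L^1$ to
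$\int_Jw\kappa$. Except at the points $a_j$, we have
$w\kappa=ws/(4m^2)=L_0r^{1/2}\rho^{-1/2}$.

The second sum consists of martingale differences. Given $\varphi\in L^2(J)$,
define $z\in H$ by $\ip zv=(v,\varphi)_J$. Then $\|z\|\le C\|\varphi\|_J$ and
$z(x)=(K_x,\varphi)_J$, so
\[
\E(\zeta_i,\varphi)_J^2=n^{-2}\int_0^1wz^2\le Cn^{-2}\|\varphi\|_J^2 .
\]
Apply this with $\varphi=S_{i-1}$, which is independent of $\zeta_i$.
Lemma~\ref{lem:bias} and the computation in \eqref{eq:xi} give
$\E\|S_{i-1}\|_J^2\le Ch^4$. Hence the second sum has second moment at most
$Ch^4/n=O(h^9)$, and is $o(h^4)$ in $L^1$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
On an event $\Omega$ with $\Pr[\Omega^c]\le Ch$, the objective $L$ has a unique
minimizer, and $\|\hat f-\fs-S\|\le Ch^{5/2}$.
\end{lemma}

\begin{proof}
For $W\in\{A,M\}$, define an operator $T_W$ on $H$ by
$\ip{T_Wu}v=(P_n-\E)[W\,u(X)v(X)]$. It is the centered average of $n$
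independent copies of the rank-one operator $W\,K_X\otimes K_X$, whose
Hilbert--Schmidt norm is at most $CW/h$. Therefore
$\E\|T_W\|_\HS^2\le C/(nh^2)\le Ch^3$. By this bound, \eqref{eq:xi} and
Chebyshev's inequality,
\[
\Omega=\big\{\|\xi\|\le h^{3/2},\ \|T_A\|_\HS\le h,\ \|T_M\|_\HS\le h\big\}
\]
satisfies $\Pr[\Omega^c]\le Ch$.

On $\Omega$, Lemma~\ref{lem:bias} gives $\|S\|\le C_1h^{3/2}$ for a constant
$C_1$. Let $B$ be the closed ball of radius $2C_1h^{3/2}$ about $0$ in $H$. Each
$u\in B$ has $\|u\|_\infty\le Ch\le\delta$ by \eqref{eq:sup}, and so
$|\ell''(\fs(X)+u(X),Y)-A|\le ChM$. Also
\[
P_n\,Mv(X)^2=\E\,Mv(X)^2+\ip{T_Mv}v\le C\|v\|^2 .
\]
It follows that, for all $u\in B$ and $v\in H$,
\[
\big|\ip{\nabla^2L(\fs+u)\,v}{v}-\|v\|^2\big|
\le|\ip{T_Av}v|+Ch\,P_n\,Mv(X)^2\le Ch\|v\|^2 .
\]
The Hessian is self-adjoint, so it is within $Ch$ of the identity in operator
norm. Thus $\Phi(u)=u-\nabla L(\fs+u)$ is $Ch$-Lipschitz on $B$, and
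$\Phi(0)=S$. Once $Ch\le1/2$, the map $\Phi$ is a contraction of $B$ into
itself, and has a fixed point $\hat u$. At $\fs+\hat u$ the convex function $L$
has zero gradient and positive definite Hessian, so this point is its unique
minimizer. Finally,
\[
\|\hat u-S\|=\|\Phi(\hat u)-\Phi(0)\|\le Ch\|\hat u\|\le Ch^{5/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Recall that $h^4=4C_0^2n^{-4/5}$, $(nh)^{-1}=(2C_0)^{-1/2}n^{-4/5}$ and
$h^3=(2C_0)^{3/2}n^{-3/5}$. Lemmas~\ref{lem:bias} and~\ref{lem:var} give
\eqref{eq:main} in $L^1$, with $\|S\|_J^2$ in place of $\ISE_J$. In the same
sense, Lemma~\ref{lem:bias} and \eqref{eq:xi} give \eqref{eq:layer}. By
Lemma~\ref{lem:lin}, $\ISE_J^{1/2}-\|S\|_J=O_P(h^{5/2})=o_P(h^2)$ for every $J$.
So both limits hold for $\hat f$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the logistic loss, $\epsilon=p(X)-\mathbf 1\{Y=1\}$, $A=I(X)$ and
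$M\le1/4$, so Theorem~\ref{thm:general} applies. It remains to control the
expected error on $\Omega^c$.

We use Hoeffding's inequality in Hilbert space
\citep[Theorem~3.5]{pinelis1994}: if $Z_1,\dots,Z_n$ are independent centered
vectors in a separable Hilbert space with norms at most $\beta$, then
\[
\Pr\Big[\Big\|\frac1n\sum_iZ_i\Big\|\ge t\Big]\le2e^{-nt^2/(2\beta^2)}
\qquad(t>0).
\]
Apply it to $\xi$ with $(\beta,t)=(Ch^{-1/2},h^{3/2})$, and to $T_A$ and $T_M$
with $(\beta,t)=(C/h,h)$. In each case $nt^2/\beta^2\ge cnh^4$, so
$\Pr[\Omega^c]\le6e^{-c/h}$.

Next, $\|\hat f\|_\infty\le Cn$ for every sample. This is trivial if there is no
minimizer. Otherwise both labels occur, since if they did not, adding a suitable
constant would lower $L$. From $L(\hat f)\le L(0)=\log2$ we get
$-Y_i\hat f(X_i)\le n\log2$ for all $i$. Hence $\min\hat f\le n\log2$ and
$\max\hat f\ge-n\log2$. The penalty is also at most $\log 2$, which gives
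$\max\hat f-\min\hat f\le C/h$ and proves the bound.

Since $\|S\|\le Ch^{-1/2}$ always, the remainder $R=\hat f-\fs-S$ satisfies
\[
\E\|R\|_J^2\le Ch^5+Cn^2e^{-c/h}=O(h^5).
\]
By the Cauchy--Schwarz inequality,
\[
\E\big|\ISE_J-\|S\|_J^2\big|\le Ch^5+Ch^{5/2}\big(\E\|S\|_J^2\big)^{1/2}.
\]
This is $o(h^4)$ if $J\cap D=\emptyset$, and $o(h^3)$ in all cases. The $L^1$
limits already proved for $S$ therefore hold for $\hat f$.
\end{proof}

\section{Additional Result: General Losses Need an Envelope Condition}
\label{app:envelope}

This example is not used in the proof. Let $X$ be uniform, $\rho=1$, $\fs=0$ and
$Y=(Z,U)$. Here $X,Z,U$ are independent, $Z$ is a uniform sign, and
$\Pr[U>t]=1/\log t$ for $t\ge e$. Take
\[
\ell(a,Y)=\tfrac12(a-Z)^2+Ua^4 .
\]
Then $\epsilon=-Z$, $A=I=1$ and $D=\emptyset$. Every hypothesis of Theorem~2 of
\citet{cao2021} holds, and $L$ has a minimizer because it is continuous, convex
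and coercive.

Cut $[0,1]$ into $N=\lceil n^{2/3}\rceil$ equal cells. With probability at least
$1-N\exp(-n/(5N\log n))$, which tends to one, every cell contains some $X_i$
with $U_i>n^5$. The inequality $L(\hat f)\le L(0)=1/2$ forces
$|\hat f(X_i)|\le1/n$ at these points, and also
$\int_0^1(\hat f')^2\le1/(2\lambda)$. Applying the Cauchy--Schwarz inequality on
each cell gives
\[
\ISE_{[0,1]}\le2n^{-2}+2N^{-2}\int_0^1(\hat f')^2=O(n^{-14/15}).
\]
So $n^{4/5}\,\ISE_{[0,1]}\to0$ in probability. For the squared loss
$\frac12(a-Z)^2$, which has the same $q$, $I$, $\rho$ and $\fs$, the limit is
$L_0/\sqrt{2C_0}>0$ by Theorem~\ref{thm:general}. The formula therefore fails
for general losses unless their derivatives are controlled in a neighborhood of
$\fs$.

\end{document}
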